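\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\algtext*{EndIf}
\algtext*{EndFor}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}

\begin{document}

\title{\Large Maximizing Non-negative Strongly Tree-Submodular Functions:\\
The Value Oracle Threshold Is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly tree-submodular functions are defined on products of rooted trees.
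When the trees are stars rooted at their centers, they are the $k$-submodular
functions, whose maximum can be approximated to a factor of $1/2$ if they are
non-negative. We show that this guarantee does not extend to other trees. For
every fixed tree with $k$ leaves whose root has exactly one child, and every
$\varepsilon>0$, a randomized $(\frac14+\frac1{4k}+\varepsilon)$-approximation
for maximizing non-negative strongly tree-submodular functions needs
exponentially many value queries.

We also show that this bound is tight up to the constant in the second term.
On arbitrary trees with at most $k$ leaves each, a randomized greedy algorithm
has expected ratio at least $\frac14+\frac1{36k}$ and makes $O(nk)$ queries,
where $n$ is the number of variables. Hence the optimal ratio over all trees is
exactly $1/4$. The analysis rests on a new exchange inequality for strongly
tree-submodular functions.
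\end{abstract}

\section{Introduction}

Let $U$ be a finite set. A function $f:\{0,1\}^U\to\R_+$ is \emph{submodular}
if
\begin{equation}\label{eq:def}
f(\vx)+f(\vy)\ \ge\ f(\vx\sqcap\vy)+f(\vx\sqcup\vy)
\end{equation}
for all $\vx$ and $\vy$, where $\sqcap$ and $\sqcup$ are the coordinatewise
minimum and maximum. Such functions can be minimized exactly in polynomial
time. For maximization, the best ratio attainable with polynomially many value
queries is $1/2$~\cite{BFNS12,FMV}.

Kolmogorov~\cite{Kol} extended this definition by letting each variable range
over the vertices of a rooted tree. Here $u\sqcap v$ and $u\sqcup v$ are the
midpoint of the path from $u$ to $v$, rounded towards and away from the root,
respectively. Functions satisfying \eqref{eq:def} for these operations are
called \emph{strongly tree-submodular}. A single edge gives the submodular
functions. A path rooted at one end gives the $L^\natural$-convex functions of
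discrete convex analysis~\cite{Mur}. A star with $k$ rays, rooted at its
center, gives the \emph{$k$-submodular} functions~\cite{HK}, which for $k=2$
are the bisubmodular functions.

Ward and \v{Z}ivn\'y~\cite{WZ} studied which generalizations of submodularity
can still be approximately maximized. They showed that greedy algorithms
achieve ratio $1/2$ for bisubmodular functions and $1/3$ for all $k$-submodular
functions, and the latter ratio was then raised to $1/2$~\cite{ITY}. They also
noted that $k$-submodularity is the star case of strong tree-submodularity, and
that explicitly given functions of the larger class can still be minimized
efficiently. In this paper we determine how far their maximization results
extend to that class. A ratio independent of the domain remains possible, but
the best such ratio is $1/4$.

\subsection{Related work}

Strongly tree-submodular functions can be minimized in polynomial time in the
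value oracle model when the trees are binary~\cite{Kol}, and on all trees when
the function is an explicit sum of terms of bounded arity~\cite{TZ}.

For maximization, the results we know of concern stars and paths. Iwata,
Tanigawa, and Yoshida~\cite{ITY} obtained ratio $1/2$ for non-negative
$k$-submodular functions and $k/(2k-1)$ for monotone ones. Oshima~\cite{Osh}
improved the first ratio to $(k^2+1)/(2k^2+1)$ for $k\ge3$. Recently,
Aggarwal~\cite{Agg} obtained $k/(2k-1)-\varepsilon$ without monotonicity for
$k\ge5$, and Chen~\cite{Chen} proved that $k/(2k-1)+\varepsilon$ requires
exponentially many queries. For submodular functions on products of chains,
Gottschalk and Peis~\cite{GP} gave a $1/3$-approximation, and Niazadeh,
Roughgarden, and Wang~\cite{NRW} reached $1/2$ in the continuous setting.

For general trees we know of no published approximation guarantee. The
strongest hardness bound we know of is the factor $1/2$ inherited from
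submodular functions, due to Feige, Mirrokni, and Vondr\'ak~\cite{FMV}.

\subsection{Contributions}

All our results concern non-negative strongly tree-submodular functions in the
value oracle model. Algorithms may be randomized, and ratios hold in
expectation.

In Section~\ref{sec:lower}, we prove the lower bound. If a tree has $k$ leaves
and its root has exactly one child, then ratio
$\frac14+\frac1{4k}+\varepsilon$ requires exponentially many queries. For $k=1$
this recovers the bound $1/2$ of~\cite{FMV}. A tree with four vertices already
gives $3/8$. As $k$ grows the bound tends to $1/4$, even on binary trees, where
minimization is tractable. In particular, moving the root of a large star from
its center to the end of a ray essentially halves the achievable ratio. The
proof follows Vondr\'ak's symmetry gap method~\cite{Von13}, including its way
of smoothing a function near the symmetric points. The instance is new.

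In Section~\ref{sec:exchange}, we prove an exchange inequality that holds on
all trees. It implies that the losses caused by changing single coordinates of
a solution sum to at most twice its value. For submodular set functions this
self-bounding property was observed by Vondr\'ak~\cite{Von10}.

In Section~\ref{sec:greedy}, we deduce that the greedy rule of~\cite{WZ},
applied in a uniformly random order and allowed to leave a variable at the
root, is a $1/4$-approximation on all trees. By the lower bound, no larger
constant is possible with subexponentially many queries.

In Section~\ref{sec:random}, we also randomize the choice of the vertex and
obtain ratio $\frac14+\frac1{36k}$ when every tree has at most $k$ leaves. Thus
the optimal ratio is $\frac14+\Theta(\frac1k)$ for every tree with $k$ leaves
whose root has one child.

\section{Preliminaries}\label{sec:prelim}

Let $|U|=n$. Each element $e\in U$ comes with a finite rooted tree $T_e$ that
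has at least two vertices. Every root is denoted by $0$, and a \emph{leaf} is a
vertex without children. We write $u\preceq v$ if $u$ lies on the path from the
root to $v$. A \emph{solution} is a vector $\vx\in\prod_e T_e$. The relation
$\preceq$ and all operations on vertices are applied to solutions
coordinatewise. We write $\vx[e\to v]$ for the result of replacing $x_e$ by
$v$.

\begin{definition}
Let $u=p_0,p_1,\ldots,p_d=v$ be the path between two vertices of a rooted tree.
The vertices $u\sqcap v$ and $u\sqcup v$ are determined by
\[
\{u\sqcap v,\ u\sqcup v\}=\{p_{\lfloor d/2\rfloor},\ p_{\lceil d/2\rceil}\}
\qquad\text{and}\qquad u\sqcap v\preceq u\sqcup v .
\]
A function $f:\prod_eT_e\to\R_+$ is \emph{strongly tree-submodular} if
\eqref{eq:def} holds for all solutions $\vx,\vy$.
\end{definition}

From now on, \emph{tree-submodular} means non-negative and strongly
tree-submodular. An algorithm knows the trees and accesses $f$ by querying its
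values. It is a $c$-approximation if the expected value of its output is at
least $c\cdot\max f$ for every such $f$.

We shall use two elementary consequences of \eqref{eq:def}. The first is the
usual property of diminishing returns. The second is analogous to the diagonal
dominance of $L^\natural$-convex functions~\cite{Mur}.

\begin{lemma}\label{lem:basic}
Let $f$ be tree-submodular, let $e\in U$, and let $\vx\preceq\vy$.
\begin{enumerate}
\item[\rm(i)] If $u\preceq v$ in $T_e$, then
\[
f(\vx[e\to v])-f(\vx[e\to u])\ \ge\ f(\vy[e\to v])-f(\vy[e\to u]).
\]
\item[\rm(ii)] Suppose that each $y_g$ equals $x_g$ or is a child of $x_g$. If
$u,v,w$ are consecutive vertices of any path in $T_e$, then
\[
f(\vx[e\to u])-f(\vx[e\to v])\ \ge\ f(\vy[e\to v])-f(\vy[e\to w]).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), by telescoping we may assume that $v$ is a child of $u$, and that
$\vx$ and $\vy$ differ by one edge in one coordinate other than $e$. The two
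operations then map the pair $\vx[e\to v]$, $\vy[e\to u]$ to the pair
$\vx[e\to u]$, $\vy[e\to v]$. For (ii), they map the pair $\vx[e\to u]$,
$\vy[e\to w]$ to the pair $\vx[e\to v]$, $\vy[e\to v]$. In both cases the claim
is \eqref{eq:def}.
\end{proof}

Suppose that $\vx\preceq\vy$, and change $\vx$ into $\vy$ one coordinate at a
time. Bounding each increment from both sides by Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:sandwich}
\sum_{e}\bigl[f(\vy)-f(\vy[e\to x_e])\bigr]\ \le\ f(\vy)-f(\vx)\ \le\
\sum_{e}\bigl[f(\vx[e\to y_e])-f(\vx)\bigr].
\end{equation}

Lemma~\ref{lem:basic}(ii) with $\vx=\vy$ says that $f$ is convex in each
coordinate along every path. Every vertex lies on a path between two vertices
of degree one. Hence $f$ has a maximizer $\vo$ in which every coordinate is a
leaf or the root. We fix such an $\vo$ when analyzing algorithms.

\section{The Lower Bound}\label{sec:lower}

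\begin{theorem}\label{thm:lower}
Let $T$ be a rooted tree with $k\ge1$ leaves whose root has exactly one child,
and let $\varepsilon>0$. Every randomized
$\left(\frac14+\frac1{4k}+\varepsilon\right)$-approximation for maximizing
tree-submodular functions on $T^U$ makes $2^{\Omega(n)}$ queries in the worst
case. The implied constant depends only on $k$ and $\varepsilon$.
\end{theorem}

The tree $T$ has exactly $k+1$ vertices of degree one, namely its leaves and
its root. We hide a solution $\sigma$ that uses only these vertices. For
$e\in U$ and $v\in T$, let
\[
\chi_e(v)=\begin{cases}
(1,0,0,0), & v\text{ is a leaf and } v=\sigma_e,\\
(0,1,0,0), & v\text{ is a leaf and } v\ne\sigma_e,\\
(0,0,1,0), & v\text{ is the root and } v=\sigma_e,\\
(0,0,0,1), & v\text{ is the root and } v\ne\sigma_e,\\
(0,0,0,0), & \text{otherwise.}
\end{cases}
\]
The vector $\chi(\vx)=\frac1n\sum_e\chi_e(x_e)$ lies in the simplex
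$\Delta=\{\xi\in\R_+^4:\sum_i\xi_i\le1\}$. Our hard functions depend on $\vx$
only through this vector. The next lemma gives a sufficient condition for such
a function to be tree-submodular. Put $\kappa=(1,1,-1,-1)$.

\begin{lemma}\label{lem:criterion}
Let $\Phi:\R^4\to\R$ be twice continuously differentiable. Suppose that
throughout $\Delta$,
\begin{equation}\label{eq:signs}
\Phi\ge0,\qquad \partial_i\Phi\ge0,\qquad
\kappa_i\kappa_j\,\partial_i\partial_j\Phi\le0\qquad(1\le i,j\le4).
\end{equation}
Then $f_\sigma(\vx)=\Phi(\chi(\vx))$ is tree-submodular for every $\sigma$.
\end{lemma}
\begin{proof}
Fix $\vx$ and $\vy$. Call $e$ \emph{far} if $x_e$ and $y_e$ are at distance at
least two. For a far element, $x_e\sqcap y_e$ and $x_e\sqcup y_e$ are interior
vertices of a path. They therefore have degree at least two, and $\chi_e$
vanishes on both. For every other element,
$\{x_e\sqcap y_e,x_e\sqcup y_e\}=\{x_e,y_e\}$.

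Let $\xi=\chi(\vx\sqcap\vy)$, and define
\[
a=\frac1n\sum_{e:\ x_e\text{ is a child of }y_e}\bigl[\chi_e(x_e)-\chi_e(y_e)\bigr],
\qquad
b=\frac1n\sum_{e:\ y_e\text{ is a child of }x_e}\bigl[\chi_e(y_e)-\chi_e(x_e)\bigr].
\]
A move from a parent to a child cannot start at a leaf or end at the root.
Hence $\kappa_ia_i\ge0$ and $\kappa_ib_i\ge0$ for all $i$.

We have $\chi(\vx\sqcup\vy)=\xi+a+b$. The points $\xi+a$ and $\xi+b$ are
obtained from $\chi(\vx)$ and $\chi(\vy)$ by dropping the terms of the far
elements. So they lie in $\Delta$, and since $\Phi$ is non-decreasing there,
$f_\sigma(\vx)\ge\Phi(\xi+a)$ and $f_\sigma(\vy)\ge\Phi(\xi+b)$. Finally,
$\Delta$ is convex, so \eqref{eq:signs} gives
\[
\Phi(\xi)+\Phi(\xi+a+b)-\Phi(\xi+a)-\Phi(\xi+b)
=\int_0^1\!\!\int_0^1\sum_{i,j}a_ib_j\,
\partial_i\partial_j\Phi(\xi+sa+tb)\,ds\,dt\ \le\ 0. \qedhere
\]
\end{proof}

We now choose $\Phi$. Define the following functions of $\xi$:
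\[
\ell=\xi_1+\xi_2,\quad \rho=\xi_3+\xi_4,\quad
\alpha=k\xi_1-\xi_2,\quad \beta=k\xi_3-\xi_4,\quad N=\sqrt{\alpha^2+\beta^2}.
\]
At $\xi=\chi(\vx)$, the numbers $\ell$ and $\rho$ are the fractions of elements
at leaves and at the root, and they do not depend on $\sigma$. The numbers
$\alpha$ and $\beta$ measure the correlation of $\vx$ with $\sigma$. For
$t\in[0,1]$, let
\begin{equation}\label{eq:forms}
P_t=\ell\rho+t\,\frac{\alpha\beta}{k}
=(1+tk)\,\xi_1\xi_3+(1-t)(\xi_1\xi_4+\xi_2\xi_3)+\Bigl(1+\frac tk\Bigr)\xi_2\xi_4 .
\end{equation}
All coefficients on the right lie in $[0,k+1]$. Thus every $P_t$ satisfies
\eqref{eq:signs}, and $P_t\le(k+1)\ell\rho\le(k+1)/4$ on $\Delta$.

The form $P_0=\ell\rho$ counts the pairs with one element at a leaf and the
other at the root, and it never exceeds $1/4$. In $P_1$, a correctly chosen
leaf is paired only with correctly chosen roots, but with weight $k+1$. For a
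typical $\sigma$, the hidden solution then has value about $k/(k+1)$. We pass
from $P_0$ to $P_1$ slowly as the correlation $N$ grows.

\begin{lemma}\label{lem:smooth}
For every $\gamma>0$ there are $\delta>0$ and functions $\Phi,\Phi_0$
satisfying the hypotheses of Lemma~\ref{lem:criterion} such that, on $\Delta$:
\begin{enumerate}
\item[\rm(i)] $\Phi_0$ depends only on $\ell$ and $\rho$, and
$\Phi_0\le\frac14+\gamma$;
\item[\rm(ii)] $\Phi=\Phi_0$ where $N\le\delta$, and $\Phi\ge P_1$ where
$N\ge\frac12$;
\item[\rm(iii)] $\Phi\le\frac{k+1}4+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth function $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. For a parameter $\eta\in(0,1]$, let
\[
\theta(\xi)=\psi\bigl(1+\eta\ln(2N)\bigr),
\]
with $\theta=0$ where $N=0$. Then $\theta=0$ for
$N\le\delta:=\frac12\exp(-1/\eta)$, so $\theta$ is smooth, and $\theta=1$ for
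$N\ge\frac12$. Put $Q=\alpha\beta/k$ and $H=\ell\rho+\theta Q$. Thus
$H(\xi)=P_{\theta(\xi)}(\xi)$, and $0\le H\le(k+1)/4$ on $\Delta$.

We compare the derivatives of $H$ at $\xi$ with those of $P_t$, where $t$ is
held fixed at $\theta(\xi)$. By the product rule, the first and second partial
derivatives differ by
\begin{equation}\label{eq:errors}
Q\,\partial_i\theta\qquad\text{and}\qquad
\partial_i\theta\,\partial_jQ+\partial_j\theta\,\partial_iQ
+Q\,\partial_i\partial_j\theta,
\end{equation}
respectively. In the following estimates the constants depend on $k$ but not on
$\eta$. Since $\alpha$ and $\beta$ are linear, the first and second partial
derivatives of $\ln N$ are $O(1/N)$ and $O(1/N^2)$. Therefore
\[
\partial_i\theta=O(\eta/N),\qquad \partial_i\partial_j\theta=O(\eta/N^2),\qquad
Q=O(N^2),\qquad \partial_iQ=O(N).
\]
Also $N=O(1)$ on $\Delta$, and both expressions in \eqref{eq:errors} vanish
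where $N<\delta$. So there is $C=C(k)>0$ such that both have absolute value at
most $C\eta$ on $\Delta$. It follows that $\partial_iH\ge-C\eta$ and
$\kappa_i\kappa_j\partial_i\partial_jH\le C\eta$ there.

To absorb these errors, let $\Gamma=2(\ell+\rho)-\frac12(\ell-\rho)^2$. Since
$\ell-\rho=\sum_i\kappa_i\xi_i$, on $\Delta$ we have
\[
0\le\Gamma\le2,\qquad \partial_i\Gamma\ge1,\qquad
\kappa_i\kappa_j\,\partial_i\partial_j\Gamma=-1 .
\]
Hence $\Phi=H+C\eta\Gamma$ and $\Phi_0=P_0+C\eta\Gamma$ satisfy
\eqref{eq:signs}. Choosing $\eta$ with $2C\eta\le\gamma$ gives (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\varepsilon\le1$. Apply Lemma~\ref{lem:smooth} with
$\gamma=\varepsilon/8$, and let $f_\sigma=\Phi\circ\chi$ and
$\bar f=\Phi_0\circ\chi$. Both are tree-submodular by
Lemma~\ref{lem:criterion}, and $\bar f$ does not depend on $\sigma$. Choose the
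coordinates of $\sigma$ independently and uniformly among the $k+1$ vertices of
degree one.

We first bound the optimum from below. Let $b$ be the fraction of elements with
$\sigma_e=0$. Then $\chi(\sigma)=(1-b,0,b,0)$, and at this point
$N\ge k/\sqrt2\ge\frac12$. Since $nb$ is binomial with parameters $n$ and
$1/(k+1)$,
\begin{equation}\label{eq:planted}
\E[\max f_\sigma]\ \ge\ (k+1)\,\E[b(1-b)]\ =\
\Bigl(1-\frac1n\Bigr)\frac{k}{k+1}.
\end{equation}

Next fix a solution $\vx$. At $\chi(\vx)$, each of $n\alpha$ and $n\beta$ is a
sum of at most $n$ independent variables, which equal $k$ with probability
$1/(k+1)$ and $-1$ otherwise. These variables have mean zero. If $N>\delta$,
then $|\alpha|$ or $|\beta|$ exceeds $\delta/\sqrt2$. By Hoeffding's
inequality,
\begin{equation}\label{eq:hidden}
\Pr\bigl[f_\sigma(\vx)\ne\bar f(\vx)\bigr]\ \le\ 4\exp(-cn),
\qquad\text{where } c=\delta^2/(k+1)^2 .
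\end{equation}

Consider an algorithm that makes at most $q$ queries. Fix its random choices
and run it on $\bar f$. Its queries and its output form a list of at most $q+1$
solutions that does not depend on $\sigma$. If $f_\sigma$ agrees with $\bar f$
on this list, then the run on $f_\sigma$ is identical and its output has value
at most $\frac14+\frac\varepsilon8$. In any case the output has value at most
$k+1$, by Lemma~\ref{lem:smooth}(iii). By \eqref{eq:hidden}, the expected value
of the output, over $\sigma$ and the random choices, is at most
\[
\frac14+\frac\varepsilon8+4(k+1)(q+1)\exp(-cn).
\]
If the algorithm has ratio $\frac{k+1}{4k}+\varepsilon$, then by
\eqref{eq:planted} this expected value is at least
$(1-\frac1n)(\frac14+\frac\varepsilon2)$, which exceeds
$\frac14+\frac\varepsilon4$ for large $n$. Hence
$q+1\ge\varepsilon\exp(cn)/(32(k+1))$.
\end{proof}

Attaching a new root above a large complete binary tree gives the following.

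\begin{corollary}\label{cor:binary}
For every $\varepsilon>0$ there is a rooted tree $T$, with at most two children
per vertex, such that a $(\frac14+\varepsilon)$-approximation for maximizing
tree-submodular functions on $T^U$ requires $2^{\Omega(n)}$ queries.
\end{corollary}

\section{An Exchange Inequality}\label{sec:exchange}

To match the lower bound, we must control the loss when one coordinate of a
good solution is overwritten. The path from the old vertex to the new one first
ascends towards the root and then descends. Losses on the ascent are bounded by
\eqref{eq:sandwich}. On a star, the descent has at most one edge and can be
compared with the other rays, as in~\cite{WZ}. On a general tree it may be much
longer than the ascent, and we need a different argument.

For vertices $u$ and $v$, let $u\wedge v$ be the vertex of the $u$--$v$ path
that is closest to the root. Let $u\vee v$ be the vertex of this path whose
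distance from $u$ equals the distance from $u\wedge v$ to $v$. These operations
are also due to Kolmogorov~\cite{Kol}.

\begin{theorem}\label{thm:exchange}
Let $f$ be tree-submodular. For all solutions $\vz$ and $\vx$,
\begin{equation}\label{eq:exchange}
\sum_{e\in U}\bigl[f(\vz[e\to z_e\wedge x_e])-f(\vz[e\to x_e])\bigr]
\ \le\ f(\vz)-f(\vz\vee\vx).
\end{equation}
\end{theorem}
\begin{proof}
Write the path from $z_e$ to $x_e$ as $p^e_0,\ldots,p^e_{a_e+b_e}$, where
$p^e_{a_e}=z_e\wedge x_e$. Then $z_e\vee x_e=p^e_{b_e}$. \emph{Step $j$} of $e$
is the move from $p^e_{j-1}$ to $p^e_j$. It is \emph{ascending} if $j\le a_e$
and \emph{descending} otherwise. Its \emph{loss} at a solution $\vy$ is
\[
D_{e,j}(\vy)=f(\vy[e\to p^e_{j-1}])-f(\vy[e\to p^e_j]).
\]
The left side of \eqref{eq:exchange} equals
$\sum_e\sum_{j=1}^{b_e}D_{e,a_e+j}(\vz)$. We shall move from $\vz$ to
$\vz\vee\vx$ by letting each $e$ take its steps $1,\ldots,b_e$. It suffices to
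schedule the steps so that step $j$ of $e$, at the moment it is taken, has loss
at least $D_{e,a_e+j}(\vz)$.

By Lemma~\ref{lem:basic}(i), if $\vy\preceq\vy'$ then
\begin{equation}\label{eq:direction}
D_{e,j}(\vy)\ge D_{e,j}(\vy')\ \text{ for ascending steps},\qquad
D_{e,j}(\vy)\le D_{e,j}(\vy')\ \text{ for descending steps}.
\end{equation}
For $i\ge0$, define the solution $\vz^{(i)}$ by
$z^{(i)}_e=p^e_{\min(i,a_e,b_e)}$. Then $\vz^{(0)}=\vz$, and each coordinate of
$\vz^{(i-1)}$ equals, or is a child of, the same coordinate of $\vz^{(i)}$.
Applying Lemma~\ref{lem:basic}(ii) $i$ times gives
\begin{equation}\label{eq:shift}
D_{e,j}(\vz^{(i)})\ \ge\ D_{e,j+i}(\vz)\qquad\text{whenever } j+i\le a_e+b_e .
\end{equation}

The schedule consists of rounds $i=0,1,2,\ldots$, each with two parts. Steps
are taken one at a time.
\begin{enumerate}
\item If $i\ge1$, every $e$ with $i\le\min(a_e,b_e)$ takes step $i$. These
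steps are ascending.
\item Every $e$ with $a_e=i<b_e$ takes all of its remaining steps
$a_e+1,\ldots,b_e$. These steps are descending.
\end{enumerate}
This schedule ends at $\vz\vee\vx$. During the second part of round $i$, and at
the end of that round, the current solution $\vy$ satisfies
$\vz^{(i)}\preceq\vy$. Indeed, each coordinate $y_g$ either equals $z^{(i)}_g$
or has descended from $z^{(i)}_g=p^g_{a_g}$.

Suppose that $e$ takes a descending step $j$ at the current solution $\vy$.
This happens in the second part of round $a_e$. By \eqref{eq:direction} and
\eqref{eq:shift},
\[
D_{e,j}(\vy)\ \ge\ D_{e,j}(\vz^{(a_e)})\ \ge\ D_{e,a_e+j}(\vz).
\]

Suppose instead that $e$ takes an ascending step $j$ at $\vy$. This happens in
the first part of round $j$. Let $\vy'$ be the solution at the end of round
$j-1$, so that $\vy\preceq\vy'$ and $\vz^{(j-1)}\preceq\vy'$. Since
$b_e\ge j\ge1$, the path of $e$ has a step $a_e+1$, and this step is
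descending. We obtain
\[
D_{e,j}(\vy)\ \ge\ D_{e,j}(\vy')\ \ge\ D_{e,a_e+1}(\vy')\ \ge\
D_{e,a_e+1}(\vz^{(j-1)})\ \ge\ D_{e,a_e+j}(\vz).
\]
The first and third inequalities are \eqref{eq:direction}, the second is
convexity along the path, and the last is \eqref{eq:shift}. The losses of all
steps taken sum to $f(\vz)-f(\vz\vee\vx)$, which proves the theorem.
\end{proof}

For a solution $\vz$, define the largest possible losses on an ascent and on a
descent by
\[
\up_e(\vz)=\max_{u\preceq z_e}\bigl[f(\vz)-f(\vz[e\to u])\bigr],\qquad
\down_e(\vz)=\max_{v\in T_e}\bigl[f(\vz[e\to z_e\wedge v])-f(\vz[e\to v])\bigr].
\]
Both are non-negative, and for every $v\in T_e$,
\begin{equation}\label{eq:split}
f(\vz)-f(\vz[e\to v])\ \le\ \up_e(\vz)+\down_e(\vz).
\end{equation}

\begin{corollary}\label{cor:self}
If $f$ is tree-submodular, then every solution $\vz$ satisfies
\[
\sum_e\up_e(\vz)\le f(\vz)\qquad\text{and}\qquad\sum_e\down_e(\vz)\le f(\vz).
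\]
\end{corollary}
\begin{proof}
Choose a maximizing vertex in each coordinate. Apply the left inequality of
\eqref{eq:sandwich} for the first sum and Theorem~\ref{thm:exchange} for the
second, and use $f\ge0$.
\end{proof}

\section{A Greedy Algorithm in Random Order}\label{sec:greedy}

Algorithm~\ref{alg:greedy} starts with every element at the root. It visits the
elements in a uniformly random order, and either leaves the current element at
the root or moves it to the best leaf. If every tree has at most $k$ leaves, it
makes $O(nk)$ queries, whatever the depths of the trees. In this section and
the next we assume that $n\ge3$. A smaller instance can be padded with elements
that $f$ ignores.

\begin{algorithm}[ht]
\caption{Random-Order Greedy}\label{alg:greedy}
\begin{algorithmic}
\State $\vs\gets\mathbf 0$, \ $R\gets U$
\For{$m=n,n-1,\ldots,1$}
\State Choose $e\in R$ uniformly at random and remove it from $R$.
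\State Among the root and the leaves of $T_e$, let $v$ maximize $f(\vs[e\to v])$.
\State $s_e\gets v$
\EndFor
\State \Return $\vs$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
For every tree-submodular function $f$, on arbitrary rooted trees, the output
of Algorithm~\ref{alg:greedy} satisfies $\E[f(\vs)]\ge\frac14f(\vo)$.
\end{theorem}

As in~\cite{BFNS12,WZ}, we follow a hybrid of the current solution and the
optimum. Consider the moment when $|R|=m$. Let $\vz$ agree with $\vo$ on $R$
and with $\vs$ elsewhere, so that $\vs\preceq\vz$. Put $S_m=f(\vs)$ and
$Z_m=f(\vz)$. Conditioned on the history $\mathcal H_m$ up to this moment,
define the scaled gain and loss of the next iteration by
\[
G_m=m\,\E[S_{m-1}-S_m\mid\mathcal H_m],\qquad
L_m=m\,\E[Z_m-Z_{m-1}\mid\mathcal H_m].
\]
For $e\in R$, write $y_{e,v}=f(\vs[e\to v])-f(\vs)$. The right inequality of
\eqref{eq:sandwich} gives
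\begin{equation}\label{eq:gain}
Z_m-S_m\ \le\ \sum_{e\in R}y_{e,o_e}.
\end{equation}

\begin{lemma}\label{lem:hybrid}
Suppose that each iteration chooses $e\in R$ uniformly and then chooses $s_e$
by any rule. Then, for $1\le m\le n$,
\[
L_m\le2Z_m\qquad\text{and}\qquad \E[Z_m]\ \ge\ \frac{m(m-1)}{n(n-1)}\,f(\vo).
\]
\end{lemma}
\begin{proof}
An iteration changes only coordinate $e$ of $\vz$. By \eqref{eq:split} and
Corollary~\ref{cor:self},
\[
L_m\ \le\ \sum_{e\in R}\bigl[\up_e(\vz)+\down_e(\vz)\bigr]\ \le\ 2Z_m .
\]
Hence $\E[Z_{m-1}]\ge(1-\frac2m)\E[Z_m]$ for $m\ge2$. The second claim follows
by induction from $Z_n=f(\vo)$.
\end{proof}

For bisubmodular functions, the second claim is essentially the lemma with
which Ward and \v{Z}ivn\'y analyze a uniformly random partition~\cite{WZ}. The
remaining calculation parallels the analysis of Residual Random Greedy by
Buchbinder, Feldman, Naor, and Schwartz~\cite{BFNS14}. We phrase it with a
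potential, which we reuse in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $h=\lceil n/2\rceil\ge2$. For $h\le m\le n$, put
\begin{equation}\label{eq:weights}
A_m=\frac hm,\qquad B_m=\frac{h(m-h)}{m(m-1)},\qquad \Psi_m=A_mS_m+B_mZ_m .
\end{equation}
Then $\Psi_h=S_h$ and $\Psi_n\ge B_nf(\vo)$, where
$B_n\ge\frac{n^2-1}{4n(n-1)}>\frac14$. For $m>h$ we have
\[
A_m=\Bigl(1-\frac1m\Bigr)A_{m-1},\qquad
B_m=\Bigl(1-\frac2m\Bigr)B_{m-1}+\frac{A_{m-1}}m,
\]
and therefore
\begin{equation}\label{eq:drift}
m\,\E[\Psi_{m-1}-\Psi_m\mid\mathcal H_m]
=A_{m-1}(G_m+S_m-Z_m)+B_{m-1}(2Z_m-L_m).
\end{equation}
The vertex $o_e$ is among those considered for $e$, so \eqref{eq:gain} gives
$G_m\ge Z_m-S_m$. Together with Lemma~\ref{lem:hybrid}, this shows that
\eqref{eq:drift} is non-negative. Thus $\E[S_h]\ge\frac14f(\vo)$. Staying at
the root is always allowed, so $f(\vs)$ never decreases, and the output has
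value at least $S_h$.
\end{proof}

Corollary~\ref{cor:binary} shows that this analysis is tight. On stars with
$k\ge2$ rays, rooted at the center, the greedy algorithm works in every
order~\cite{WZ}. Here the random order is needed.

\begin{example}
Let every tree be a single edge with vertices $0$ and $1$, and let
$f(\vx)=x_e(1-x_g)+\varepsilon x_g$ for two elements $e,g$ and
$0<\varepsilon<1$. This function is submodular and has maximum $1$. If $g$ is
visited first, the greedy rule sets $s_g=1$ and ends with value $\varepsilon$.
\end{example}

\section{A Randomized Greedy Algorithm}\label{sec:random}

We now show that the term of order $1/k$ in Theorem~\ref{thm:lower} is
necessary. When several leaves have nearly the best gain, choosing among them
at random costs little and sometimes selects $o_e$. The same idea underlies the
algorithm for monotone $k$-submodular functions in~\cite{ITY}, although we use
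a different distribution.

Algorithm~\ref{alg:random} uses $h=\lceil n/2\rceil$ and the numbers $A_m,B_m$
from \eqref{eq:weights}. For $m\ge h+2$ we have $0<B_{m-1}<A_{m-1}$, so its
parameter $\mu$ lies in $(0,1)$. The threshold $\tau$ exists because the sum
defining it is a continuous, piecewise linear function of $\tau$ that decreases
from $|P|\ge1$ to $0$.

\begin{algorithm}[ht]
\caption{Randomized Greedy}\label{alg:random}
\begin{algorithmic}
\State $\vs\gets\mathbf 0$, \ $R\gets U$
\For{$m=n,n-1,\ldots,1$}
\State Choose $e\in R$ uniformly at random and remove it from $R$.
\State Let $P$ be the set of leaves $v$ of $T_e$ with $y_{e,v}=f(\vs[e\to v])-f(\vs)>0$.
\If{$P=\emptyset$}
\State Leave $s_e$ at the root.
\ElsIf{$m\le h+1$}
\State Set $s_e$ to a leaf $v\in P$ that maximizes $y_{e,v}$.
\Else
\State $\mu\gets B_{m-1}/(A_{m-1}+B_{m-1}/k)$
\State Find $\tau>0$ with $\sum_{v\in P}\max(0,1-\tau/y_{e,v})=\mu$.
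\State Set $s_e$ to $v\in P$ with probability $\max(0,1-\tau/y_{e,v})/\mu$.
\EndIf
\EndFor
\State \Return $\vs$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let $f$ be tree-submodular, and suppose that every tree $T_e$ has at most $k$
leaves. Algorithm~\ref{alg:random} makes $O(nk)$ queries, and its output
satisfies
\[
\E[f(\vs)]\ \ge\ \Bigl(\frac14+\frac1{36k}\Bigr)f(\vo).
\]
\end{theorem}
\begin{proof}
Each iteration makes at most $k+1$ queries. We keep the notation of
Section~\ref{sec:greedy}. We may assume that $f(\vo)=1$, and we let $V$ be the
expected value of the output. The value $f(\vs)$ never decreases, so
$\E[S_m]\le V$ for all $m$.

Lemma~\ref{lem:step} below and \eqref{eq:drift} show that, for $h<m\le n$,
\[
\E[\Psi_{m-1}-\Psi_m]\ \ge\ \frac{w_m}{k}\,\E[Z_m-S_m],\qquad\text{where }
w_m=\frac{B_{m-1}}m=\frac{h(m-1-h)}{m(m-1)(m-2)} .
\]
Summing over $m$ and applying Lemma~\ref{lem:hybrid}, we get
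\begin{equation}\label{eq:sum}
V\ \ge\ \E[\Psi_h]\ \ge\
B_n+\frac1k\sum_{m=h+1}^n w_m\left(\frac{m(m-1)}{n(n-1)}-V\right).
\end{equation}

Let $j=n-h=\lfloor n/2\rfloor$. We have $w_m=W_m-W_{m-1}$ for
$W_m=\frac{(m-h)(m-h-1)}{2m(m-1)}$, and hence
\[
W:=\sum_{m=h+1}^nw_m=\frac{j(j-1)}{2n(n-1)}\le\frac18 .
\]
Since $h/(m-2)\ge\frac12$, we also have
\[
\sum_{m=h+1}^n w_m\,\frac{m(m-1)}{n(n-1)}\ \ge\
\frac12\sum_{m=h+1}^n\frac{m-1-h}{n(n-1)}\ =\ \frac W2 .
\]
Thus \eqref{eq:sum} gives $V\ge B_n+\frac Wk(\frac12-V)$. Rearranging and using
$B_n\ge\frac14$,
\[
\Bigl(V-\frac14\Bigr)\Bigl(1+\frac Wk\Bigr)\ \ge\ B_n-\frac14+\frac W{4k}
\ \ge\ \frac1k\Bigl(B_n+\frac W4-\frac14\Bigr).
\]
The number $B_n+\frac W4$ equals $\frac{9j-1}{32j-16}$ if $n=2j$ and
$\frac{9j+7}{32j+16}$ if $n=2j+1$. In both cases it is at least $\frac9{32}$.
As $1+\frac Wk\le\frac98$, we conclude that
$V-\frac14\ge\frac89\cdot\frac1{32k}=\frac1{36k}$.
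\end{proof}

It remains to analyze a single iteration.

\begin{lemma}\label{lem:step}
For $h<m\le n$ and every history $\mathcal H_m$ of Algorithm~\ref{alg:random},
\[
A_{m-1}(G_m+S_m-Z_m)+B_{m-1}(2Z_m-L_m)\ \ge\ \frac{B_{m-1}}k\,(Z_m-S_m).
\]
\end{lemma}
\begin{proof}
If $m=h+1$, then $B_{m-1}=0$ and the iteration is greedy, so the claim follows
from \eqref{eq:gain}. Assume that $m\ge h+2$. For $e\in R$, let $p_{e,v}$ be
the probability that $s_e$ is set to $v$ if $e$ is visited next. Put
$g_e=\sum_vp_{e,v}y_{e,v}$ and $\pi_e=p_{e,o_e}$. Then $G_m=\sum_{e\in R}g_e$.

We first show that
\begin{equation}\label{eq:water}
(1-\mu\pi_e)\,y_{e,o_e}\ \le\ \Bigl(1-\frac\mu k\Bigr)g_e .
\end{equation}
This is clear if $y_{e,o_e}\le0$, since $g_e\ge0$. Otherwise $o_e$ is a leaf in
$P$. By the choice of the probabilities, $(1-\mu p_{e,v})y_{e,v}\le\tau$ for
all $v\in P$, with equality whenever $p_{e,v}>0$. Jensen's inequality and the
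bound $\sum_vp_{e,v}^2\ge1/k$ give
\[
g_e=\tau\sum_{v\in P}\frac{p_{e,v}}{1-\mu p_{e,v}}
\ \ge\ \frac{\tau}{1-\mu\sum_vp_{e,v}^2}\ \ge\ \frac{\tau}{1-\mu/k},
\]
and \eqref{eq:water} follows.

Next we bound the loss. The hybrid $\vz$ does not change if $s_e$ is set to
$o_e$. By \eqref{eq:split} and Corollary~\ref{cor:self},
\begin{equation}\label{eq:loss1}
L_m\ \le\ \sum_{e\in R}(1-\pi_e)\bigl[\up_e(\vz)+\down_e(\vz)\bigr]
\ \le\ Z_m+\sum_{e\in R}(1-\pi_e)\,\up_e(\vz).
\end{equation}
For $I\subseteq R$, let $\vs^I$ agree with $\vo$ on $I$ and with $\vs$
elsewhere. Then $\vs\preceq\vs^I\preceq\vz$, and $\vs^I$ agrees with $\vz$ on
$I$. Using Lemma~\ref{lem:basic}(i), Corollary~\ref{cor:self}, and
\eqref{eq:sandwich} in turn,
\[
\sum_{e\in I}\up_e(\vz)\ \le\ \sum_{e\in I}\up_e(\vs^I)\ \le\ f(\vs^I)
\ \le\ S_m+\sum_{e\in I}y_{e,o_e}.
\]
Average this over a random set $I$ that contains each $e\in R$ with probability
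$1-\pi_e$. With \eqref{eq:loss1}, this yields
\begin{equation}\label{eq:loss2}
L_m-Z_m-S_m\ \le\ \sum_{e\in R}(1-\pi_e)\,y_{e,o_e}.
\end{equation}

Now add $\mu$ times \eqref{eq:loss2} to $1-\mu$ times \eqref{eq:gain}, and
apply \eqref{eq:water}:
\[
(Z_m-S_m)-\mu(2Z_m-L_m)\ \le\ \sum_{e\in R}(1-\mu\pi_e)\,y_{e,o_e}
\ \le\ \Bigl(1-\frac\mu k\Bigr)G_m .
\]
Multiplying by $A_{m-1}+B_{m-1}/k$ turns the coefficient $\mu$ into $B_{m-1}$
and the coefficient $1-\mu/k$ into $A_{m-1}$. The result is the claimed
inequality.
\end{proof}

\section{Conclusion}

Corollary~\ref{cor:binary} and Theorem~\ref{thm:greedy} show that $1/4$ is the
largest ratio that randomized algorithms with polynomially many value queries
can guarantee for all non-negative strongly tree-submodular functions. For a
fixed tree with $k$ leaves whose root has one child,
Theorems~\ref{thm:lower} and~\ref{thm:random} place the threshold between
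$\frac14+\frac1{36k}$ and $\frac14+\frac1{4k}$. We have not determined its
exact value for any $k\ge2$. The first open case is the star with three rays,
rooted at the end of one of them, where our bound rules out any constant above
$3/8$.

Some condition on the root is needed in Theorem~\ref{thm:lower}, because stars
rooted at their centers admit ratio $1/2$. It would be interesting to
characterize the rooted trees that do so. We also do not know whether ratio
$1/4$ can be achieved deterministically in polynomial time.

Finally, Kolmogorov~\cite{Kol} considered the larger class of \emph{weakly}
tree-submodular functions, for which \eqref{eq:def} is required with $\wedge$
and $\vee$ in place of $\sqcap$ and $\sqcup$. Our lower bound applies to this
class by inclusion. Our algorithmic guarantees rely on
Lemma~\ref{lem:basic}(ii), which uses the strong inequality, and we leave open
whether the threshold for the weak class is smaller than $1/4$.

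\end{document}
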